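\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\sK}{\mathscr K}
\newcommand{\sU}{\mathscr U}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A Maximum Principle with an Exact Timing Condition\\ for Stochastic Optimal Impulse Controls}
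\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study impulse control problems on a Brownian filtration in which the drift, the diffusion and the running cost depend on the past impulse moments. The data are $C^1$ in the time variables and $C^2$ in the state and the impulse size, with polynomial growth and uniformly Lipschitz dynamics. The number and the sizes of the impulses are integrable to every power. The diffusion may be degenerate. For any optimal control we construct, from a sequence of Riccati equations, a second order adjoint process lying below Peng's. The Hamiltonian formed with this process is c\`adl\`ag. At every optimal impulse moment inside the horizon, its jump equals the marginal cost of that moment, almost surely. One-sided conditions hold at the two ends of the horizon, and a second order inequality couples the moments with the sizes. We also obtain an exact formula for the slack in the inequality associated with delaying an impulse. These results correct and strengthen the maximum principle of Cao and Yong, whose timing conditions are shown by an example to fail as stated.

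\medskip
\noindent{\bf Keywords.} Optimal impulse control, maximum principle, random time change, second order adjoint process, stochastic Riccati equation.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N25, 49K45, 60G40.

\section{Introduction.}

Throughout, $W(\cdot)$ is a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, and $\FF=\{\cF_s\}_{s\ge0}$ is its augmented natural filtration. Every $\FF$-martingale has a continuous version, which we always use.

A borrower who takes a loan receives cash and also accepts terms that are fixed on that day. Cao and Yong \cite{CY} modelled this by an impulse control problem in which each impulse changes the coefficients. The date of an impulse then matters as much as its size, and one would like a Pontryagin type condition that locates it. We study the following version of their problem.

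Fix $0\le t<T$, $x\in\R^n$, $N\in\{1,2,\dots,\infty\}$ and a nonempty closed convex set $\sK\subseteq\R^n$. An impulse control $\xi(\cdot)$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ with values in $[t,T]\cup\{\infty\}$, and of $\cF_{\tau_j}$-measurable sizes $\xi_j\in\sK$. Let
$$\kappa(s)=\#\{j:\tau_j\le s\},\qquad \bt(s)=(\tau_1,\dots,\tau_{\kappa(s)}).$$
The list $\bt(s)$ may be empty. The control is \emph{admissible} if $\kappa(T)\le N$ and $\kappa(T)+\sum_{\tau_j\le T}|\xi_j|$ belongs to $L^{\infty-}:=\bigcap_{p<\infty}L^p$. The state and the cost are
\begin{gather}
X(s)=x+\int_t^sb(\bt(r),r,X(r))dr+\int_t^s\sigma(\bt(r),r,X(r))dW(r)+\sum_{\tau_j\le s}\xi_j,\label{state}\\
J(\xi(\cdot))=\E\Big[h(X(T))+\int_t^Tg(\bt(s),s,X(s))ds+\sum_{\tau_j\le T}\ell(\tau_j,\xi_j)\Big].\label{cost}
\end{gather}

{\bf Problem (IC).} Find an admissible $\bar\xi(\cdot)$ attaining $V=\inf J(\xi(\cdot))$, the infimum being over all admissible controls.

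\medskip
Classical impulse control is the case where the coefficients do not depend on $\bt$. The model of \cite{CY} is the additive case
\begin{equation}\label{add}
f((\tau_1,\dots,\tau_k),s,y)=\sum_{j=0}^kf^\circ(\tau_j,s,y),\qquad f=b,\sigma,g,
\end{equation}
with a fixed $\tau_0\le t$. Three things make conditions on the impulse moments delicate.

\smallskip
$\bullet$ If $\tau$ is a stopping time, $\tau-\e$ usually is not. An impulse can be delayed, but it cannot simply be advanced.

$\bullet$ A delay produces the martingale integrand $Z$ of the adjoint equation, evaluated at $\tau$. This process is defined only up to sets of zero $ds\,d\PP$ measure, and the graph of $\tau$ is such a set.

$\bullet$ The inequality produced by a delay can be strict at the optimum and hold for a continuum of non-optimal controls (Example \ref{ex2}).

\smallskip
Impulse control goes back to Bensoussan--Lions \cite{BL}. For deterministic maximum principles, see \cite{RZ,YZh}. Conditions on the Hamiltonian at switching times also belong to the theory of hybrid systems; see \cite{PC} and, for stochastic systems, \cite{Pak}. The stochastic impulse principles in \cite{HY,WZ} perturb the sizes only. The closest work is \cite{CY}, where the moments are perturbed by Peng's spike technique \cite{Peng}. Its Theorem 4.7 asserts a timing equality and a timing inequality; Example \ref{ex1} shows that both can fail. For optimal stopping, \cite{SGPT} gives first order conditions for uniformly elliptic, state-independent noise, assuming regularity of the stopping boundary and of the density.

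Our main result is Theorem \ref{main}. Under the smoothness and growth assumptions (H1)--(H2) below, every optimal control has a second order adjoint process $\Pi$ lying below Peng's process $P$. It is a quadratic form that may equal $-\infty$ in some directions, and it satisfies $\Pi\sigma=Z$ on its domain. With $Y$ the first order adjoint process, the Hamiltonian
$$\GG=\ip Yb+\tfrac12\operatorname{tr}(\sigma^\top\Pi\sigma)+g$$
is finite at every time and has c\`adl\`ag paths. At each impulse moment in $(t,T)$, its jump \emph{equals} the marginal cost of that moment. This is the first contribution. The second is an inequality for the jump of $\Pi$, which involves the impulse size. Together they give the correct delay inequality, with an exact formula for its slack (Corollary \ref{delay}). We assume no ellipticity, no regularity of the value function or of a free boundary, and no Lebesgue point property of $Z$. Impulses may coincide. Their number may be unbounded, provided that the Lipschitz constant of the dynamics stays bounded. On the other hand, we need more smoothness than is stated in \cite{CY}; see Remark \ref{compare}.

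The proof advances impulses by speeding up the clock of the whole system, and combines this with a Girsanov shift of the noise. Several ingredients have a history. Varying the clock is the classical route to the Weierstrass--Erdmann condition. Brownian scaling gives time regularity of American option prices \cite{JLL}, and martingale conservation laws appear in stochastic Noether theorems \cite{DMTU,HZ}. Formally, $-\GG$ is the time derivative of the value function, so our equality is a pathwise counterpart of the smooth fit in time, proved at probabilistically regular boundary points in \cite{DP}. Differentiating along Girsanov shifts is Bismut's method \cite{Bis}. Our construction of $\Pi$ is a stochastic version of the limit approach to singular linear-quadratic problems \cite{JS} and of Willems' available storage \cite{Wil}. For the link between convexity and stochastic Riccati equations, see \cite{SXY}.

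Section 2 contains the assumptions and the adjoint equations. Section 3 derives the variational inequalities. In Section 4 we construct $\Pi$ and prove the maximum principle. Two examples and some remarks make up Section 5.

\section{State Processes, Costs and Adjoint Equations.}

The following assumptions are in force from now on. The letter $K$ denotes a generic constant, and $q\ge1$ is fixed.

\medskip
{\bf(H1)} For each finite $k\le N$, each $f\in\{b,\sigma,g\}$ is continuous on $\{t\le\tau_1\le\dots\le\tau_k\le s\le T\}\times\R^n$, and its derivatives $f_{\tau_j}$, $\partial_sf$, $f_x$, $f_{xx}$ are continuous up to the boundary. At a state $y$, the map $f$ and these derivatives are bounded by $K(1+k+|y|)^q$. Moreover $|b_x|+|\sigma_x|\le K$. The constant does not depend on $k$.

\medskip
{\bf(H2)} The maps $h,h_x,h_{xx}$ are continuous with polynomial growth. The maps $\ell,\ell_\tau,\ell_\xi,\ell_{\xi\xi}$ are continuous for $\tau\in[t,T]$ and $\xi$ in a neighborhood of $\sK$, with polynomial growth on $\sK$.

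\begin{remark}\label{compare}
In the additive case \eqref{add} with $N<\infty$, uniformity in $k$ is automatic. This is the setting of \cite[Theorem 4.7]{CY}, where the number of optimal impulses is a fixed integer. There $g,h$ are bounded and nonnegative and $\ell$ is positive and coercive, so the optimal sizes are bounded: otherwise one could lower the cost by cancelling a large impulse and all later ones. Thus the optimal controls considered there are optimal for Problem (IC) with a finite $N$. Beyond the hypotheses stated in \cite{CY}, we require differentiability in the running time and of $g$ in $\tau$, two derivatives of $\ell$ in $\xi$, and polynomial growth of derivatives. We do not require sign, boundedness, monotonicity or subadditivity conditions on the costs.
\end{remark}

By the Burkholder--Davis--Gundy and Gronwall inequalities, \eqref{state} has a unique solution and $\sup|X|\in L^{\infty-}$. We first check that changing the probability space does not lower the value.

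\begin{proposition}\label{weak}
Take any filtered probability space carrying a Brownian motion with respect to its filtration. Every admissible control on that space has cost at least $V$.
\end{proposition}

\begin{proof}
Delete all impulses after the $k$-th. This changes nothing on $\{\kappa(T)\le k\}$, and the realized costs are bounded in $L^2$ uniformly in $k$. So we may assume that there are at most $k$ impulses. Round each finite $\tau_j$ up to a grid of mesh $(T-t)/l$. Replace each $\xi_j$ by a nearest point among the first $l$ terms of a dense sequence in $\sK$. As $l\to\infty$, the lists $\bt(s)$ converge at every $s$ that is not an impulse moment. By dominated convergence and Gronwall's inequality, the states converge in $L^p(ds\,d\PP)$, and in $L^p$ at time $T$. Hence the costs converge.

It remains to consider controls with at most $k$ impulses, a fixed grid and a fixed finite set of sizes. They form a finite horizon Markov decision problem with finitely many actions, whose state is the pair (list, position). Its transition laws and expected stage costs do not depend on the probability space, because the Brownian increments after a grid point are independent of the past. Backward induction gives a lower bound valid on every space, and a Borel feedback attaining it. That feedback is an admissible $\FF$-control, so the bound is at least $V$.
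\end{proof}

From now on $\bar\xi(\cdot)=(\bar\tau_j,\bar\xi_j)_{j\ge1}$ is an optimal control with state $\bar X(\cdot)$. Write $\E_\theta=\E[\,\cdot\,|\cF_\theta]$. For a quadratic form $A$, write $A[e,e']$ for its bilinear form and $A[e]=A[e,e]$. For $n\times d$ matrices with columns $S^l$, put $A[S,S']=\sum_lA[S^l,S'^l]$ and $\ip S{S'}=\operatorname{tr}(S^\top S')$. For $f=b,\sigma,g$ and their derivatives, let
$$f(s)=f(\bar\bt(s),s,\bar X(s)),\qquad f(t-)=f(\emptyset,t,x).$$
These processes are c\`adl\`ag. The first order adjoint equation is
\begin{equation}\label{Y}
dY(s)=-H_x(s)ds+Z(s)dW(s),\qquad Y(T)=h_x(\bar X(T)),
\end{equation}
where $H=\ip Yb+\ip Z\sigma+g$. Derivatives of $H$ act on $b,\sigma,g$ only, and gradients are columns. By the $L^p$ theory of BSDEs \cite{EPQ}, $\sup|Y|$ and $\int_t^T|Z|^2ds$ are in $L^{\infty-}$. Let
$$d\Phi=b_x\Phi\,ds+\sum_l\sigma_x^l\Phi\,dW^l,\qquad\Phi(t)=I.$$
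Then $\sup(|\Phi|+|\Phi^{-1}|)\in L^{\infty-}$. Peng's second order adjoint process is $P=(\Phi^{-1})^\top\widehat P\,\Phi^{-1}$, where
\begin{equation}\label{P}
\widehat P(s)=\E_s\Big[\Phi(T)^\top h_{xx}(\bar X(T))\Phi(T)+\int_s^T\Phi^\top H_{xx}\Phi\,dr\Big].
\end{equation}
The \emph{marginal cost of the $j$-th moment} is
\begin{equation}\label{lambda}
\lambda_j=\ell_\tau(\bar\tau_j,\bar\xi_j)+\E_{\bar\tau_j}\int_{\bar\tau_j}^TH_{\tau_j}(s)ds.
\end{equation}
Terms evaluated at $\bar\tau_j$ are understood to vanish on $\{\bar\tau_j=\infty\}$. Finally, set
\begin{gather*}
\lambda(s)=\sum_{\bar\tau_j=s}\lambda_j,\qquad \Lambda(s)=\int_t^s\partial_sH(r)dr+\sum_{\bar\tau_j\le s}\lambda_j,\qquad\Lambda(t-)=0,\\
\psi=\Phi^{-1}\sigma,\qquad\rho=\Phi^\top(P\sigma-Z),\qquad\cE=\ip Yb+\tfrac12\ip Z\sigma+g,\\
G_T=\ip{Y(T)}{b(T)}+\tfrac12P(T)[\sigma(T)]+g(T).
\end{gather*}

\section{Variations of an Optimal Impulse Control.}

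\subsection{Taylor expansion}

Enlarge the space by an independent $d$-dimensional Brownian motion $\widetilde W$ on $[0,1]$. Put $\nu=\widetilde W(1)$ and $\widetilde\cF_s=\cF_s\vee\sigma(\widetilde W)$. A \emph{variation} consists of the following data.

\smallskip
(a) An indicator $\alpha_0=\one_A$ with $A\in\cF_t$, and a bounded $\FF$-progressive process $w$, such that $\alpha(s)=\alpha_0+\int_t^sw\,dr$ satisfies $\alpha(T)\le0$.

(b) An $\widetilde\FF$-progressive $\R^d$-valued process $v$ with $|v|\le K(1+|\nu|)$.

(c) An index $i$ and a bounded $\cF_{\bar\tau_i}$-measurable $\eta$ with $\bar\xi_i+\eta\in\sK$.

\smallskip
Set $w=0$ and $v=0$ after $T$. For small $\e>0$, the clock $\vartheta(s)=s+\e\alpha(s)$ is strictly increasing and maps $[t,T]$ into itself. Let $d\PP^\e=D^\e d\PP$, where
$$D^\e=\exp\Big(-\sqrt\e\int_t^T\ip v{dW}-\frac\e2\int_t^T|v|^2ds\Big).$$
Given $\widetilde\cF_t$, the process $v$ is bounded. Hence $\PP^\e$ is a probability that agrees with $\PP$ on $\widetilde\cF_t$, and $W^\e=W+\sqrt\e\int_t^\cdot v\,ds$ is a $\PP^\e$-Brownian motion. Also $\E(D^\e)^2\le\E e^{K\e(1+|\nu|^2)}\to1$, so $D^\e\to1$ in $L^2$. Define
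$$W'(u)=\sqrt\e\,\widetilde W\Big(\frac{u-t}\e\Big)\quad(t\le u\le\vartheta(t)),\qquad W'(\vartheta(s))=W'(\vartheta(t))+\int_t^s\dot\vartheta^{1/2}dW^\e\quad(s\ge t).$$
Use the filtration that starts from $\cF_t$, reveals $W'$ until $\vartheta(t)$, and equals $\widetilde\cF_{\vartheta^{-1}(u)}$ afterwards. By L\'evy's theorem, $W'$ is a Brownian motion for this filtration under $\PP^\e$. The moments $\vartheta(\bar\tau_j)$ and the sizes $\xi_j^\e=\bar\xi_j+\sqrt\e\,\eta\one_{\{j=i\}}$ form an admissible control on this space. Its cost $J^\e$ is at least $V$, by Proposition \ref{weak}.

Let $\bar C$ be the realized cost of $\bar\xi(\cdot)$, and write $\bar C=\E_t\bar C+\int_t^T\ip U{dW}$. Put
$$z(s)=\alpha_0\sigma(t-)\nu+\int_t^s\psi v\,dr+\Phi(\bar\tau_i)^{-1}\eta\one_{\{\bar\tau_i\le s\}},\qquad z(t-)=\alpha_0\sigma(t-)\nu.$$

\begin{proposition}\label{taylor}
For every variation,
$$0\le J^\e-V=\sqrt\e\,\E^\e I_0+\e\,\E\big[I_1+\tfrac12I_2\big]+o(\e),$$
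where, with the derivatives of $\ell$ evaluated at $(\bar\tau_i,\bar\xi_i)$,
\begin{align*}
I_0&=\ip{Y(\bar\tau_i)+\ell_\xi}\eta+\int_t^T\ip{\sigma^\top Y-U}v\,ds,\\
I_1&=\alpha_0\big(\ip{Y(t)}{b(t-)}+g(t-)\big)+\int_t^Tw\,\cE\,ds+\int_{[t,T]}\alpha\,d\Lambda-\alpha(T)G_T,\\
I_2&=\alpha_0P(t)[\sigma(t-)]+2\int_t^T\ip{\rho v}z\,ds+\ell_{\xi\xi}[\eta]+\widehat P(\bar\tau_i)[z(\bar\tau_i)]-\widehat P(\bar\tau_i)[z(\bar\tau_i-)].
\end{align*}
\end{proposition}

\begin{proof}
\emph{Step 1: the state.} Let $X'$ be the perturbed state. Put $X^\e(s)=X'(\vartheta(s))$, and let $x^\e$ be the state at time $\vartheta(t)$ before any impulse. Define
$$b^\e(s,y)=\dot\vartheta(s)\,b\big(\vartheta(\bar\bt(s)),\vartheta(s),y\big),$$
where $\vartheta$ acts on each entry of the list. Define $g^\e$ likewise, define $\sigma^\e$ with the factor $\dot\vartheta^{1/2}$ in place of $\dot\vartheta$, and let $H^\e=\ip Y{b^\e}+\ip Z{\sigma^\e}+g^\e$. By the time change formula, $\delta=X^\e-\bar X$ satisfies
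\begin{align*}
\delta(s)={}&x^\e-x+\sqrt\e\,\eta\one_{\{\bar\tau_i\le s\}}+\int_t^s\big(b^\e(r,X^\e)-b(r)+\sqrt\e\,\sigma(r)v\big)dr\\
&+\int_t^s\big(\sigma^\e(r,X^\e)-\sigma(r)\big)dW^\e.
\end{align*}
The process $X_1=\Phi z$ has the jump $\eta$ at $\bar\tau_i$, and otherwise solves
$$dX_1=\Big(b_xX_1+\sigma v-\sqrt\e\sum_l\sigma^l_xX_1v^l\Big)ds+\sum_l\sigma_x^lX_1\,dW^{\e,l}.$$
Since $D^\e$ is bounded in $L^2$, each variable in $L^{\infty-}(\PP)$ is bounded in every $L^p(\PP^\e)$. In these norms, $x^\e-x-\sqrt\e\,z(t-)=O(\e)$. By (H1), the clock changes the coefficients by $O(\e)$, with a polynomial weight. Apply the Burkholder--Davis--Gundy and Gronwall inequalities first to $\delta$, and then to $\delta-\sqrt\e X_1$, using the bound on the second derivatives. This gives
\begin{equation}\label{est}
\sup_s|\delta|=O(\sqrt\e),\qquad\sup_s|\delta-\sqrt\e X_1|=O(\e)\qquad\text{in every }L^p(\PP^\e).
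\end{equation}

\emph{Step 2: the two end intervals.} The expected running cost on $[t,\vartheta(t)]$ is $\e\E[\alpha_0g(t-)]+o(\e)$. Since the stochastic integral over this interval has zero mean given $\cF_t$,
$$\E^\e\ip{Y(t)}{x^\e-x}=\e\E\big[\alpha_0\ip{Y(t)}{b(t-)}\big]+o(\e).$$
No impulse occurs after $\vartheta(T)$. By It\^o's formula, the running cost on $[\vartheta(T),T]$ plus $h(X'(T))-h(X^\e(T))$ has expectation $-\e\E[\alpha(T)G_T]+o(\e)$.

\emph{Step 3: duality.} We have $\E^\e\bar C=V-\sqrt\e\,\E^\e\int_t^T\ip Uv\,ds$ and $dY=-(H_x+\sqrt\e Zv)ds+Z\,dW^\e$. Apply It\^o's formula to $\ip Y\delta$ under $\PP^\e$, and use Step 2:
\begin{align*}
J^\e-V={}&\e\E\big[\alpha_0\big(\ip{Y(t)}{b(t-)}+g(t-)\big)-\alpha(T)G_T\big]+o(\e)\\
&+\E^\e\Big\{h(X^\e(T))-h(\bar X(T))-\ip{Y(T)}{\delta(T)}\\
&\qquad+\sum_{\bar\tau_j\le T}\big[\ell(\vartheta(\bar\tau_j),\xi_j^\e)-\ell(\bar\tau_j,\bar\xi_j)\big]+\sqrt\e\ip{Y(\bar\tau_i)}\eta\\
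&\qquad+\int_t^T\big[H^\e(s,X^\e)-H(s)-\ip{H_x}\delta+\sqrt\e\ip{\sigma^\top Y-U}v-\sqrt\e\ip{Zv}\delta\big]ds\Big\}.
\end{align*}
By Taylor's formula and \eqref{est},
$$H^\e(s,X^\e)-H(s)-\ip{H_x}\delta=\e\Big(w\cE+\alpha\,\partial_sH+\sum_{\bar\tau_j\le s}\alpha(\bar\tau_j)H_{\tau_j}+\tfrac12H_{xx}[X_1]\Big)+\text{remainder}.$$
The terms with $h$ and $\ell$ expand in the same way. The remainders, integrated in time and divided by $\e$, tend to zero in probability by continuity of the derivatives. They are bounded in $L^2(\PP^\e)$ by the growth conditions. So they contribute $o(\e)$. In the terms of order $\e$ we may replace $\E^\e$ by $\E$. We obtain $I_0$, $I_1$ and one half of
$$\E\Big[h_{xx}[X_1(T)]+\ell_{\xi\xi}[\eta]+\int_t^T\big(H_{xx}[X_1]-2\ip{Zv}{X_1}\big)ds\Big].$$
By \eqref{P} and the product rule for $\widehat P[z]$, this equals $\E I_2$.
\end{proof}

\subsection{Variational inequalities}

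We use measurable selection in the following form \cite[III.44--45]{DM}. If $\mathcal G$ is a complete $\sigma$-field and $B\in\mathcal G\otimes\mathcal B(\R^k)$, then the projection of $B$ on $\Omega$ lies in $\mathcal G$, and $B$ has a $\mathcal G$-measurable section over it. Thus a jointly measurable inequality that holds a.s.\ for each bounded measurable choice of a parameter holds a.s.\ for all values of the parameter.

The leading term in Proposition \ref{taylor} gives $\E I_0\ge0$. Taking $\eta=0$ and both signs of $v$, we get $U=\sigma^\top Y$. Taking $v=0$, we get, a.s.\ on $\{\bar\tau_i\le T\}$,
\begin{equation}\label{size}
\ip{Y(\bar\tau_i)+\ell_\xi(\bar\tau_i,\bar\xi_i)}{\zeta-\bar\xi_i}\ge0\qquad\forall\zeta\in\sK.
\end{equation}
Call $\eta$ \emph{critical} if $\bar\xi_i+\eta\in\sK$ and $\ip{Y(\bar\tau_i)+\ell_\xi(\bar\tau_i,\bar\xi_i)}\eta=0$. For critical $\eta$, the variable $I_0$ vanishes identically. Hence
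\begin{equation}\label{VI}
\E\big[I_1+\tfrac12I_2\big]\ge0.
\end{equation}
Let $\sU$ be the set of $\FF$-progressive $\R^d$-valued $v$ with $\sup|v|\in L^{\infty-}$. When $\alpha=0$, inequality \eqref{VI} extends to $v\in\sU$ by truncation. In particular,
\begin{equation}\label{passive}
\E\int_t^T\Big\langle\rho(s)v(s),\int_t^s\psi v\,dr\Big\rangle ds\ge0\qquad\forall v\in\sU.
\end{equation}
Variations of the clock alone give the next result.

\begin{proposition}\label{energy}
There is a c\`adl\`ag process $\widehat\cE$ on $[t,T)$, equal to $\cE$ for a.e.\ $(s,\omega)$, such that $\widehat\cE-\Lambda$ is a continuous martingale on $[t,T)$. The limit $\widehat\cE(T-)$ exists, is finite, and satisfies $\widehat\cE(T-)+\lambda(T)\le G_T$. If $w=-\alpha_0/(T-t)$, then
\begin{equation}\label{init}
\E I_1=\E\big[\alpha_0\big(\ip{Y(t)}{b(t-)}+g(t-)+\lambda(t)-\widehat\cE(t)\big)\big].
\end{equation}
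\end{proposition}

\begin{proof}
Let $M_0(s)=\E_s[\Lambda(T)-G_T]$ and $\mathcal N=\cE-\Lambda+M_0$. Fubini's theorem gives
\begin{equation}\label{I1}
\E I_1=\E\Big[\alpha_0\big(\ip{Y(t)}{b(t-)}+g(t-)+M_0(t)\big)+\int_t^Tw\mathcal N\,ds\Big].
\end{equation}
Take $\alpha_0=0$, $v=0$ and $\eta=0$ in \eqref{VI}. Then $\E\int_t^T w\mathcal N\,ds\ge0$ whenever $\int_t^Tw\,ds\le0$. In particular, $\mathcal N\le0$ a.e.

Next take $w=\pm\one_B\phi$, where $B\in\cF_r$ and $\phi$ is a bounded deterministic function supported in $[r,T]$ with zero integral. It follows that $s\mapsto\E[\one_B\mathcal N(s)]$ is a.e.\ constant on $[r,T]$. Therefore
$$M(r)=\frac1{T-r}\E_r\int_r^T\mathcal N\,ds$$
is a nonpositive martingale on $[t,T)$, and $\mathcal N-M$ has zero integral over $(r,r']\times B$ for all $r<r'<T$. These sets generate the predictable $\sigma$-field, so $\mathcal N=M$ a.e.

Put $\widehat\cE=\Lambda-M_0+M$. By martingale convergence, $M(T-)$ is finite and nonpositive. Since $M_0(T)=\Lambda(T)-G_T$, we get $\widehat\cE(T-)=G_T-\lambda(T)+M(T-)$. Finally, \eqref{init} follows from \eqref{I1} and $M_0(t)-M(t)=\lambda(t)-\widehat\cE(t)$.
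\end{proof}

\section{Optimal Impulse Moments and Maximum Principle.}

Proposition \ref{energy} concerns a version of $\cE$ that is only defined implicitly. We now identify this version at every time, and find how the second order information changes across an impulse.

\subsection{Riccati equations}

For $m\ge1$, let $\chi_m=\one_{\{|\psi|+|\rho|\le m\}}$, and consider the symmetric matrix equation
\begin{equation}\label{ric}
\Gamma_m(s)=\E_s\int_s^Tm\chi_m(\Gamma_m\psi-\rho)(\Gamma_m\psi-\rho)^\top dr.
\end{equation}
In this subsection and the next, $\theta\le\theta'$ are stopping times with values in $[t,T]$. Given an $\cF_\theta$-measurable $e\in L^{\infty-}$ and $v\in\sU$, we write $z(s)=e+\int_\theta^s\psi v\,dr$.

\begin{proposition}\label{riccati}
Equation \eqref{ric} has a unique bounded continuous solution, and $0\le\Gamma_m\le\Gamma_{m+1}$. Moreover,
\begin{equation}\label{max}
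\Gamma_m(\theta)[e]=\max_{v\in\sU,\ v=\chi_mv}\ \E_\theta\int_\theta^T\Big(-2\ip{\rho v}z-\frac{|v|^2}m\Big)ds.
\end{equation}
The maximum is attained by the feedback $v=m\chi_m(\Gamma_m\psi-\rho)^\top z$, which satisfies $|v|\le K_m|e|$.
\end{proposition}

\begin{proof}
Suppose that a bounded solution exists on $[s_0,T]$, and let $\theta\ge s_0$. For $v=\chi_mv$, the product rule and completion of squares give
\begin{equation}\label{square}
\E_\theta\Gamma_m(\theta')[z(\theta')]=\Gamma_m(\theta)[e]+\E_\theta\int_\theta^{\theta'}\Big(2\ip{\rho v}z+\frac{|v|^2}m-m\chi_m\Big|(\Gamma_m\psi-\rho)^\top z-\frac vm\Big|^2\Big)ds.
\end{equation}
Under the feedback, $z$ solves a linear ordinary differential equation with bounded coefficients. So $\theta'=T$ yields \eqref{max} and the bound on the feedback.

Apply \eqref{passive} to $\one_B\one_{[\theta,T]}v$ with $B\in\cF_\theta$. This gives $\E_\theta\int_\theta^T\ip{\rho v}{z-e}ds\ge0$. Hence \eqref{max} implies
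$$0\le\Gamma_m(\theta)[e]\le m\,\E_\theta\int_\theta^T\chi_m|\rho^\top e|^2ds\le m^3T|e|^2.$$
The integrand in \eqref{ric} is bounded and Lipschitz on bounded sets of matrices, uniformly in $(s,\omega)$. The contraction principle in the supremum norm therefore extends the solution uniquely to the left of $s_0$, by a step depending only on $m$ and $T$. Starting from $s_0=T$, we reach $t$ in finitely many steps. Monotonicity in $m$ follows from \eqref{max} and path continuity.
\end{proof}

Define $\Gamma(s)[e]=\lim_m\Gamma_m(s)[e]\in[0,\infty]$. The set where $\Gamma(s)$ is finite is a subspace, and $\Gamma(s)$ is a quadratic form on it. As an increasing limit of continuous functions, $\Gamma$ is a.s.\ \emph{jointly lower semicontinuous} in $(s,e)$. Our second order adjoint process is
\begin{equation}\label{Pi}
\Pi(s)[y]=P(s)[y]-\Gamma(s)[\Phi(s)^{-1}y],\qquad\mathcal L(s)=\{y\in\R^n:\Pi(s)[y]>-\infty\}.
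\end{equation}
It is the decreasing limit of $\Pi_m=P-(\Phi^{-1})^\top\Gamma_m\Phi^{-1}$. By \eqref{P} and \eqref{ric}, $\Pi_m$ solves Peng's equation with $H_{xx}$ replaced by
$$H_{xx}-m\chi_m(\Pi_m\sigma-Z)(\Pi_m\sigma-Z)^\top.$$
Thus $\Pi$ arises by penalizing the constraint $\Pi\sigma=Z$.

\begin{lemma}\label{diss}
{\rm(i)} For $v\in\sU$,
\begin{equation}\label{dissip}
\E_\theta\Gamma(\theta')[z(\theta')]\le\Gamma(\theta)[e]+2\E_\theta\int_\theta^{\theta'}\ip{\rho v}z\,ds.
\end{equation}
{\rm(ii)} For any $\cF_\theta$-measurable $e$, the path $\Gamma(\cdot)[e]$ is finite and c\`adl\`ag on $[\theta,T]$, a.s.\ on $\{\Gamma(\theta)[e]<\infty\}$.
\end{lemma}

\begin{proof}
(i) Apply \eqref{square} to $\chi_mv$. Drop the square, bound $\Gamma_m(\theta)$ above by $\Gamma(\theta)$, and bound $\Gamma_m(\theta')$ below by $\Gamma_k(\theta')$, where $k\le m$. Let $m\to\infty$ and then $k\to\infty$.

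(ii) Let $B=\{|e|+\Gamma(\theta)[e]\le k\}$. The processes $u\mapsto\one_B\Gamma_m((\theta+u)\wedge T)[e]$ form an increasing sequence of nonnegative continuous supermartingales. Meyer's theorem \cite[VI.18]{DM} states that the supremum of such a sequence is a.s.\ c\`adl\`ag with values in $[0,\infty]$. The maximal inequality shows that it is finite. Let $k\to\infty$.
\end{proof}

\subsection{Behavior at the impulse moments}

Call $s\in(t,T)$ \emph{regular} if it is a Lebesgue point of the map $r\mapsto\rho(r)\in L^2(\Omega)$. Almost every $s$ is regular.

\begin{lemma}\label{ae}
For regular $s$, almost surely, for all $e\in\R^n$ and $a\in\R^d$,
\begin{equation}\label{shift}
\Gamma(s)[e+\psi(s)a]=\Gamma(s)[e]+2\ip{\rho(s)a}e+\ip{\rho(s)a}{\psi(s)a}.
\end{equation}
\end{lemma}

\begin{proof}
Let $e,a$ be bounded and $\cF_s$-measurable. Apply \eqref{dissip} on $[s,s+\e]$ with $v=a/\e$. Since $\psi$ is right-continuous,
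$$z(r)=e+\frac{r-s}\e\psi(s)a+o(1)$$
uniformly in $r$, in every $L^p$. Hence $2\int_s^{s+\e}\ip{\rho v}z\,dr$ converges in $L^1$ to the last two terms of \eqref{shift}. On the left of \eqref{dissip}, bound $\Gamma$ below by $\Gamma_k$. Let $\e\to0$ and then $k\to\infty$. This proves ``$\le$'' in \eqref{shift}. By measurable selection it holds for all $(e,a)$ at once. Applying it to $(e+\psi(s)a,-a)$ gives ``$\ge$''.
\end{proof}

The process
$$\gamma=P[\sigma]-2\big(\widehat\cE-\ip Yb-g\big)$$
is c\`adl\`ag on $[t,T)$ and equals $\ip\rho\psi$ a.e. By \eqref{shift} with $e=0$, it also equals $\Gamma[\psi]$ a.e., so $\gamma\ge0$. The next result removes the exceptional set of times.

\begin{proposition}\label{trace}
Almost surely, $\Gamma(s)[\psi(s)]=\gamma(s)$ for every $s\in[t,T)$. Moreover, $\Gamma(r)[\psi(r)a]$ has a finite limit as $r\uparrow s$, for every $s\in(t,T]$ and $a\in\R^d$.
\end{proposition}

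\begin{proof}
Approach $s$ from the right through times at which equality holds. Lower semicontinuity gives $\Gamma(s)[\psi(s)]\le\gamma(s)$.

For the converse, fix a stopping time $\theta$ and work on $\{\theta<T\}$. Let $\theta^+$ be the first impulse moment strictly after $\theta$. Put
$$\theta_\e=(\theta+\e)\wedge\theta^+\wedge T,\qquad\omega_\e=\sup_{\theta\le s<\theta_\e}|\psi(s)-\psi(\theta)|.$$
On this interval the list $\bar\bt$ is constant, $\bar X$ and $\Phi^{-1}$ are It\^o processes, and $\sigma$ is Lipschitz in $(s,x)$ with a polynomial weight. Hence $\|\omega_\e\|_{L^2}\le K\sqrt\e$.

Let $\mathbf e_l$ be the $l$-th unit vector of $\R^d$. Apply \eqref{dissip} on $[\theta,\theta_\e]$ with $e=\psi^l(\theta)$ and $v=-\mathbf e_l/\e$. For this control,
$$\Big|z(s)-\Big(1-\frac{s-\theta}\e\Big)\psi^l(s)\Big|\le\omega_\e,\qquad\theta\le s<\theta_\e.$$
Use $\Gamma\ge0$ on the left of \eqref{dissip}, and sum over $l$:
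$$\Gamma(\theta)[\psi(\theta)]\ge\E_\theta\Big[\frac2\e\int_\theta^{\theta_\e}\Big(1-\frac{s-\theta}\e\Big)\gamma(s)ds\Big]-\frac K\e\E_\theta\Big[\omega_\e\int_\theta^{\theta_\e}|\rho|ds\Big].$$
By the Cauchy--Schwarz inequality, the last term has expectation at most $K\big(\E\int_\theta^{\theta_\e}|\rho|^2ds\big)^{1/2}$, which tends to zero. The first bracket is nonnegative and tends a.s.\ to $\gamma(\theta)$. Fatou's lemma, along a subsequence, gives $\Gamma(\theta)[\psi(\theta)]\ge\gamma(\theta)$. Two optional processes that agree a.s.\ at every stopping time are indistinguishable \cite[IV.86]{DM}. This proves the first assertion.

Now consider the countably many vectors $e=\sum_k\psi(r_k)a_k$, with finitely many rational $r_k\in(t,T)$ and $a_k\in\mathbb Q^d$. By the first assertion and Lemma \ref{diss}(ii), $\Gamma(\cdot)$ is finite on the $k$-th summand from time $r_k$ on. So $\Gamma(\max r_k)[e]<\infty$. By Lemma \ref{diss}(ii) again, outside one null set all the paths $\Gamma(\cdot)[e]$ are finite and c\`adl\`ag on $[\max r_k,T]$.

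Fix such an $\omega$ and $s\in(t,T]$. Let $\mathcal R$ be the span of the columns of $\psi(r)$ over rational $r\in(t,s)$. It has a basis made of such columns. By polarization, the restriction of $\Gamma(r)$ to $\mathcal R$ converges to a finite quadratic form as $r\uparrow s$. By right-continuity, $\psi(r)a\in\mathcal R$ for all $r<s$, and $\psi(r)a\to\psi(s-)a$. The second assertion follows.
\end{proof}

\subsection{The maximum principle}

Proposition \ref{trace} allows us to define the finite limits
$$\pi(s;a)=\lim_{r\uparrow s}\Pi(r)[\sigma(r)a],\qquad s\in(t,T],\ a\in\R^d.$$
Each $\pi(s;\cdot)$ is a quadratic form. The Hamiltonian is
\begin{align*}
\GG(s)&=\ip{Y(s)}{b(s)}+\tfrac12\Pi(s)[\sigma(s)]+g(s),\qquad s\in[t,T],\\
\GG(t-)&=\ip{Y(t)}{b(t-)}+\tfrac12\Pi(t)[\sigma(t-)]+g(t-).
\end{align*}

\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} hold, and let $\bar\xi(\cdot)$ be optimal for Problem {\rm(IC)}. Then the Riccati equations \eqref{ric} are solvable on $[t,T]$, and the following statements hold almost surely.

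{\rm(i)} For every $s\in[t,T]$, we have $\Pi(s)\le P(s)$, and $\mathcal L(s)$ contains the columns of $\sigma(s)$ and $\sigma(s-)$. For a.e.\ $s$,
\begin{equation}\label{constraint}
\Pi(s)[\sigma(s)a,y]=\ip{Z(s)a}y\qquad\forall a\in\R^d,\ y\in\mathcal L(s).
\end{equation}

{\rm(ii)} The process $\GG$ is finite and c\`adl\`ag, and $\GG-\Lambda$ is a continuous martingale on $[t,T)$. Moreover,
\begin{equation}\label{timing}
\GG(s-)+\sum_{\bar\tau_j=s}\lambda_j-\GG(s)\quad
\begin{cases}\ge0,&s=t,\\=0,&t<s<T,\\\le0,&s=T.\end{cases}
\end{equation}

{\rm(iii)} Whenever $\bar\tau_i\le T$, the size condition \eqref{size} holds.

{\rm(iv)} Whenever $t<\bar\tau_i\le T$, for all $a\in\R^d$ and all critical $\eta$,
\begin{equation}\label{jump}
\pi(\bar\tau_i;a)\le\Pi(\bar\tau_i)[\sigma(\bar\tau_i-)a+\eta]+\ell_{\xi\xi}(\bar\tau_i,\bar\xi_i)[\eta].
\end{equation}
\end{theorem}

\begin{proof}
Solvability is Proposition \ref{riccati}, and (iii) was proved in Section 3.2. By Proposition \ref{trace}, $\GG=\widehat\cE$ at every time in $[t,T)$. Since $\Gamma(T)=0$, we also have $\GG(T)=G_T$. Thus Proposition \ref{energy} gives (ii), except for the case $s=t$ of \eqref{timing}.

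For that case, let $(v_l,z_l)$ be the feedback pair of Proposition \ref{riccati} started at time $t$ from $\sigma^l(t-)$. In \eqref{VI}, take
$$w=-\frac{\alpha_0}{T-t},\qquad v=\alpha_0\sum_l\nu^lv_l,\qquad\eta=0.$$
Then $z=\alpha_0\sum_l\nu^lz_l$. The vector $\nu$ is standard normal and independent of $\cF_T$, so \eqref{max} gives
$$\E I_2=\E\Big[\alpha_0\Big(P(t)[\sigma(t-)]+2\sum_l\int_t^T\ip{\rho v_l}{z_l}ds\Big)\Big]\le\E\big[\alpha_0\Pi_m(t)[\sigma(t-)]\big].$$
Combine this with \eqref{init}. Since $A\in\cF_t$ is arbitrary,
$$\ip{Y(t)}{b(t-)}+\tfrac12\Pi_m(t)[\sigma(t-)]+g(t-)+\lambda(t)\ge\GG(t).$$
Letting $m\to\infty$ completes (ii). It also shows that the columns of $\sigma(t-)$ lie in $\mathcal L(t)$.

The other inclusions in (i) follow from Proposition \ref{trace} and lower semicontinuity. By \eqref{shift}, $\Gamma(s)[\psi(s)a,e]=\ip{\rho(s)a}e$ whenever $s$ is regular and $\Gamma(s)[e]<\infty$. This is \eqref{constraint} with $y=\Phi(s)e$.

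It remains to prove (iv). Put $\theta=\bar\tau_i$. Fix $m$, a vector $a\in\R^d$, and a bounded $\cF_\theta$-measurable critical $\eta$. With $\zeta=\Phi(\theta)^{-1}\eta$, define
$$F(e)=\Big(\Gamma_m(\theta)[e+\zeta]-\widehat P(\theta)[e+\zeta]+\widehat P(\theta)[e]-\ell_{\xi\xi}[\eta]\Big)\one_{\{\theta\le T\}}.$$
This is a quadratic polynomial in $e$ with $\cF_{\theta\wedge T}$-measurable coefficients in $L^{\infty-}$.

Let $r$ be regular, and let $B\in\cF_r$ with $B\subseteq\{r<\theta\}$. Use \eqref{VI} with $\alpha=0$, the size variation $\one_B\eta$, and the following $v\in\sU$. Before $\theta$, it equals $\one_Ba/\e$ on $[r,r+\e)$ and zero elsewhere. After $\theta$, it is the feedback of Proposition \ref{riccati} started from $z(\theta)$. By \eqref{max},
$$\E\big[\one_BF(z(\theta-))\big]\le2\E\int_r^{(r+\e)\wedge\theta}\ip{\rho v}z\,ds.$$
Let $\e\to0$ as in Lemma \ref{ae}, noting that $\PP(r<\theta<r+\e)\to0$. By \eqref{shift},
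$$\E\big[\one_BF(\psi(r)a)\big]\le\E\big[\one_B\Gamma(r)[\psi(r)a]\big].$$
Let $F_r$ be the polynomial obtained by applying $\E_r$ to the coefficients of $F$. We have shown that
$$F_r(\psi(r)a)\le\Gamma(r)[\psi(r)a]\qquad\text{a.s.\ on }\{r<\theta\}.$$
The coefficients of $F_r$ are continuous martingales in $r$, and at $r=\theta\wedge T$ they equal those of $F$. On $\{t<\theta\le T\}$, let $r\uparrow\theta$ through a countable dense set of regular times. This gives
$$F(\psi(\theta-)a)\le P(\theta)[\sigma(\theta-)a]-\pi(\theta;a),$$
which is \eqref{jump} with $\Pi_m$ in place of $\Pi$. Measurable selection and continuity in $a$ make it hold for all $(a,\eta)$ at once. Finally, let $m\to\infty$.
\end{proof}

We now return to the expression that arises when impulses are delayed by a spike variation. The theorem gives it a pointwise meaning and computes its value.

\begin{corollary}\label{delay}
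Under the assumptions of Theorem \ref{main}, let $\theta=\bar\tau_i$ and $\Delta f=f(\theta-)-f(\theta)$. On $\{\theta<T\}$, the limit
$$\mathfrak z=\lim_{\e\downarrow0}\frac1\e\int_\theta^{\theta+\e}\ip{Z(s)}{\Delta\sigma}ds$$
exists in probability and equals $\Pi(\theta)[\sigma(\theta),\Delta\sigma]$. On this event, almost surely,
\begin{equation}\label{spike}
\mathcal D:=\ip{Y(\theta)}{\Delta b}+\mathfrak z+\Delta g+\tfrac12P(\theta)[\Delta\sigma]+\lambda(\theta)\ge0.
\end{equation}
On $\{t<\theta<T\}$, $\mathcal D$ is the following sum of two nonnegative terms:
\begin{equation}\label{gap}
\mathcal D=\tfrac12\Big(\Pi(\theta)[\sigma(\theta-)]-\sum_l\pi(\theta;\mathbf e_l)\Big)+\tfrac12\big(P(\theta)-\Pi(\theta)\big)[\Delta\sigma].
\end{equation}
\end{corollary}

\begin{proof}
Fix $l$ and put $e=\Phi(\theta)^{-1}\Delta\sigma^l$. By Theorem \ref{main}(i) and Lemma \ref{diss}(ii), $\Gamma(\cdot)[e]$ is finite and right-continuous from $\theta$ on. The paths $\Gamma[\psi^k]$, $1\le k\le d$, are lower semicontinuous from the right, and their sum $\gamma$ is right-continuous. So each of them is right-continuous.

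By the parallelogram law, the same argument applies to the two paths $\Gamma[e\pm\psi^l]$. Hence $\Gamma(s)[\psi^l(s),e]\to\Gamma(\theta)[\psi^l(\theta),e]$ as $s\downarrow\theta$. By \eqref{constraint}, outside a null set of times,
$$\ip{Z^l(s)}{\Phi(s)e}\to\Pi(\theta)[\sigma^l(\theta),\Delta\sigma^l].$$
Replacing $\Phi(s)$ by $\Phi(\theta)$ changes the average over $[\theta,\theta+\e]$ by at most
$$|e|\,\e^{-1/2}\sup_{\theta\le s\le\theta+\e}|\Phi(s)-\Phi(\theta)|\,\Big(\int_\theta^{\theta+\e}|Z|^2ds\Big)^{1/2},$$
which tends to zero in probability. This identifies $\mathfrak z$. Expanding $\Pi(\theta)[\sigma(\theta)+\Delta\sigma]$, we get
$$\mathfrak z+\tfrac12P(\theta)[\Delta\sigma]=\tfrac12\Pi(\theta)[\sigma(\theta-)]-\tfrac12\Pi(\theta)[\sigma(\theta)]+\tfrac12(P-\Pi)(\theta)[\Delta\sigma].$$
Now \eqref{timing} gives \eqref{gap} when $\theta>t$, and \eqref{spike} when $\theta=t$. The two terms in \eqref{gap} are nonnegative by \eqref{jump} with $\eta=0$ and by $\Pi\le P$.
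\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{main}, suppose that the single matrix $\sigma(\emptyset,t,x)$ has rank $n$. Then $\Pi$ is a finite c\`adl\`ag symmetric matrix process on $[t,T]$, and $\Pi\sigma$ is a c\`adl\`ag version of $Z$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}(i), $\mathcal L(t)=\R^n$. Apply Lemma \ref{diss}(ii) at time $t$, polarize, and use \eqref{constraint}.
\end{proof}

\section{Examples and Conclusions.}

The first example shows that \cite[Theorem 4.7]{CY} needs to be corrected.

\begin{example}\label{ex1}
Take the additive model \eqref{add} with $n=d=1$, $\tau_0=0$, $t=1$, $T=2$, $x=0$ and $\sK=\{0\}$. Let $b^\circ=1$, $\sigma^\circ=0$ and $\ell(\tau,0)=3-\tau$. Let $g^\circ\ge0$ be a smooth function of $\tau$ alone, equal to $3$ at $\tau=0$ and to $0$ on $[1,2]$. Choose a smooth $h\ge0$, constant outside a compact set, with
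$$h(1+y)=1-y+8\big(y-\tfrac12\big)^2\quad(0\le y\le1),\qquad h\ge1\ \text{ on }[2,\infty).$$
The hypotheses of \cite[Theorem 4.7]{CY} and our (H1)--(H2), for any finite $N$, are satisfied.

With $k$ impulses and $y=\sum_{j=1}^k(2-\tau_j)$, the realized cost is $3+k+y+h(1+y)$. It is at least $6$ unless $k=1$. Its minimum $5$ is attained exactly by one impulse at $\bar\tau_1=3/2$. For this control, $Y=h'(3/2)=-1$ and $Z=0$.

For these data, the two timing assertions of \cite[Theorem 4.7]{CY} reduce to $H(\bar\tau_1)\le0$ and $\ell_\tau(\bar\tau_1,0)=0$. In fact, $H(\bar\tau_1)=2Y+3=1$ and $\ell_\tau=-1$. In contrast, $\GG$ jumps from $2$ to $1$ and $\lambda_1=-1$, in agreement with \eqref{timing}.
\end{example}

The second example shows that the equality \eqref{timing} carries information that the corrected inequality \eqref{spike} does not. It is equivalent to Miroshnichenko's stopping problem \cite{Mir}.

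\begin{example}\label{ex2}
Let $n=d=N=1$, $t=x=0$, $\sK=\{0\}$, $b=h=\ell=0$ and $\sigma=1$. Let $g=0$ before the impulse and $g=-X$ after it. An impulse at $\tau$ has cost $-\E[(T-\tau)^+W(\tau\wedge T)]$. For $c>0$, put
$$\tau^c=\inf\{s<T:W(s)\ge c\sqrt{T-s}\},\qquad\inf\emptyset=\infty.$$
With $\nu$ standard normal, define
$$\phi_k(c)=\E\big[((c+\nu)^+)^k\big],\qquad u_k(s,y)=\E\big[((y+\sqrt{T-s}\,\nu)^+)^k\big].$$
Then $u_k(s,W(s))$ is a martingale. Its value at $\tau^c\wedge T$ is $\phi_k(c)((T-\tau^c)^+)^{k/2}$, because $W(T)\le0$ on $\{\tau^c=\infty\}$.

Solve the adjoint equations along $\tau^c$. We find $P=0$ and $\lambda_1=0$. Before $\tau^c$, we have $Y=-u_2(s,W(s))/\phi_2(c)$ and $Z=-2u_1(s,W(s))/\phi_2(c)$. After $\tau^c$, we have $Y=-(T-s)$ and $Z=0$. On the event $\{\tau^c<T\}$, which has positive probability,
$$\mathcal D=c\sqrt{T-\tau^c}>0.$$
So \eqref{size} and \eqref{spike} hold for \emph{every} $c>0$. On the other hand, \eqref{constraint} and \eqref{timing} require $\frac12Z+g$ to be continuous at $\tau^c$. This means
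\begin{equation}\label{root}
\phi_1(c)=c\,\phi_2(c).
\end{equation}
The function $\phi_2$ is log-concave, being a convolution of log-concave functions. So $\phi_1/\phi_2=\frac12(\log\phi_2)'$ is positive and non-increasing, and \eqref{root} has exactly one root $c_*\approx0.639$.

The control $\tau^{c_*}$ is optimal, by the martingale argument of \cite{BeL}. Indeed, $\phi_3'=3\phi_2$ and $\phi_3=c\phi_2+2\phi_1$, so $c_*$ maximizes $c/\phi_3(c)$. If $\mu$ is this maximum, then $(T-s)y\le\mu u_3(s,y)$ for all $s\le T$ and $y\in\R$. Equality holds at $(\tau^{c_*}\wedge T,W(\tau^{c_*}\wedge T))$, and optional sampling proves optimality.

Thus Theorem \ref{main} rejects every $c\ne c_*$. At the optimum, $\Pi$ jumps from $-2c_*\sqrt{T-\bar\tau_1}$ to $0$, while Peng's process $P$ vanishes identically. In particular, \eqref{spike} cannot be turned into an equality.
\end{example}

We close with the limits of the result. Theorem \ref{main} gives necessary conditions; it asserts neither existence of optimal controls nor sufficiency. Differentiability in the running time is used by the clock variation, and we do not know what replaces \eqref{timing} when the coefficients are merely continuous in that variable. For $N=\infty$, (H1) requires a Lipschitz constant that does not grow with the number of impulses. This holds, for example, when the coefficients depend only on the latest impulse moment, but it generally fails for \eqref{add}.

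Within these limits, optimal impulse moments inside the horizon satisfy a pointwise equality, although stopping times cannot be advanced directly. The Hamiltonian in that equality is formed with the constrained adjoint process $\Pi$. The jump of $\Pi$ and its distance from $P$ account exactly for the slack left by spike variations.

\begin{thebibliography}{99}\small

\bibitem{BeL} M.~Beibel and H.~R.~Lerche, A new look at optimal stopping problems related to mathematical finance, \emph{Statist. Sinica} 7 (1997), 93--108.

\bibitem{BL} A.~Bensoussan and J.-L.~Lions, \emph{Impulse Control and Quasi-Variational Inequalities}, Gauthier-Villars, 1984.

\bibitem{Bis} J.-M.~Bismut, Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions, \emph{Z. Wahrsch. Verw. Gebiete} 56 (1981), 469--505.

\bibitem{CY} Y.~Cao and J.~Yong, Stochastic optimal impulse controls with changing running costs, arXiv:2511.06628 (2025).

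\bibitem{DP} T.~De Angelis and G.~Peskir, Global $C^1$ regularity of the value function in optimal stopping problems, \emph{Ann. Appl. Probab.} 30 (2020), 1007--1031.

\bibitem{DM} C.~Dellacherie and P.-A.~Meyer, \emph{Probabilities and Potential} and \emph{Probabilities and Potential B}, North-Holland, 1978 and 1982.

\bibitem{DMTU} F.~C.~De Vecchi, E.~Mastrogiacomo, M.~Turra and S.~Ugolini, Noether theorem in stochastic optimal control problems via contact symmetries, arXiv:2102.03172 (2021).

\bibitem{EPQ} N.~El Karoui, S.~Peng and M.~C.~Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{HY} Y.~Hu and J.~Yong, Maximum principle for stochastic optimal impulse controls, \emph{Chinese Ann. Math. Ser. A} 12 (1991).

\bibitem{HZ} Q.~Huang and J.-C.~Zambrini, From second-order differential geometry to stochastic geometric mechanics, arXiv:2201.03706 (2022).

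\bibitem{JS} D.~H.~Jacobson and J.~L.~Speyer, Necessary and sufficient conditions for optimality for singular control problems: a limit approach, \emph{J. Math. Anal. Appl.} 34 (1971), 239--266.

\bibitem{JLL} P.~Jaillet, D.~Lamberton and B.~Lapeyre, Variational inequalities and the pricing of American options, \emph{Acta Appl. Math.} 21 (1990), 263--289.

\bibitem{Mir} T.~P.~Miroshnichenko, The optimal stopping of an integral with respect to the Wiener process, \emph{Teor. Veroyatnost. i Primenen.} 20 (1975), 397--401.

\bibitem{Pak} A.~Pakniyat, \emph{Optimal Control of Deterministic and Stochastic Hybrid Systems: Theory and Applications}, Ph.D. thesis, McGill University, 2016.

\bibitem{PC} A.~Pakniyat and P.~E.~Caines, On the hybrid minimum principle: the Hamiltonian and adjoint boundary conditions, \emph{IEEE Trans. Automat. Control} 66 (2021), 1246--1253.

\bibitem{Peng} S.~Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.

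\bibitem{RZ} R.~Rempala and J.~Zabczyk, On the maximum principle for deterministic impulse control problems, \emph{J. Optim. Theory Appl.} 59 (1988), 281--288.

\bibitem{SGPT} A.~Selim, S.~Ganguly, A.~Pakniyat and P.~Tsiotras, Nonlinear stochastic optimal control and optimal stopping using the Fokker--Planck transformation, arXiv:2604.12153 (2026).

\bibitem{SXY} J.~Sun, J.~Xiong and J.~Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls, \emph{Ann. Appl. Probab.} 31 (2021), 460--499.

\bibitem{Wil} J.~C.~Willems, Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates, \emph{Arch. Rational Mech. Anal.} 45 (1972), 352--393.

\bibitem{WZ} Z.~Wu and F.~Zhang, Maximum principle for stochastic recursive optimal control problems involving impulse controls, \emph{Abstr. Appl. Anal.} (2012).

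\bibitem{YZh} J.~Yong and P.~Zhang, Necessary conditions of optimal impulse controls for distributed parameter systems, \emph{Bull. Austral. Math. Soc.} 45 (1992), 305--326.

\end{thebibliography}

\end{document}
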